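# Causal Effects from a Wrong Graph: Density and Approximation Theorems for Do-Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph is a hypothesis, and we test it by deriving from it the outcome of an experiment. The ALCAM algorithm (Blondel, 2023) does this for candidate graphs that may be wrong. It collects every value that do-calculus assigns to an effect, and treats these values as a finite list.

In this paper we describe that collection. Take an identifiable effect on one variable, and a positive distribution on finite domains that satisfies a connectivity condition. The condition holds, for example, for binary distributions faithful to some connected graph. If the distribution satisfies the equality constraints of the candidate, there is one prediction. If it violates any of them, however slightly, the predictions are dense among all distributions of the outcome. The derivations use only the three rules of do-calculus, marginalization, conditioning and the product rule.

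For binary variables we prove two sharper results on compact sets of such distributions. The first assumes that the set has a common tree of dependent pairs and does not contain two relabellings of one distribution. Then do-calculus formulas uniformly approximate every continuous $[0,1]$-valued function that equals the effect wherever the constraints hold. The second says that, at distance $\delta$ from the constraints, $\Theta(\log(1/\delta))$ derivation steps are necessary and sufficient to reach every value up to a fixed accuracy.

## 1 Introduction

### 1.1 Prediction from a Candidate Graph

Do-calculus turns a causal graph and an observed distribution into the effect of an intervention. One effect usually has many formulas. When the graph is correct they all have the same value.

In causal discovery most of the graphs under consideration are wrong. (Blondel, 2023, Section 3.1) therefore defines the *causal effect from an arbitrary graph* as the set $\{P^1,\dots,P^Q\}$ of all values obtainable by do-calculus, and observes that $Q>1$ refutes the graph. The *Predictor* function of ALCAM computes this set, and the algorithm compares such sets in order to choose experiments.

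We ask how far this method can be taken. One would like to bound $Q$, or at least to know that a nearly correct graph gives nearly equal predictions. We show that neither is possible.

### 1.2 Contributions

All distributions in this paper are positive, on finite domains. We call a distribution *linked* if its variables are connected by pairs that are either binary and dependent, or have a generic joint table (Definition 13). For every causal graph and every identifiable effect on one variable, our contributions are as follows:

- We prove that a linked distribution that violates an equality constraint of the graph has a dense set of predictions (Theorem 15). On linked distributions, $Q$ is therefore $1$ or infinite.

- For binary variables, we determine the uniform closure of the set of formulas. It consists of all continuous $[0,1]$-valued functions that are correct where the constraints hold. This requires a compact set of distributions with a common linking tree and no two relabellings of one distribution (Theorem 18).

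- For binary variables and compact sets of linked distributions, we prove upper and lower bounds of the same order on the length of the derivations needed (Theorem 19). They apply even to a correct graph, if it has a constraint and the distribution is estimated from $N$ samples. Formulas of length $O(\log N)$ can then approximate any desired answer (Corollary 20).

To give a simple example, let $X$ and $Y$ be uniform bits with $P(X=Y)=2/3$, and let the candidate have no edges. The candidate equates the effect of $X$ on $Y$ with the marginal of $Y$. It also equates that marginal with the conditional of $Y$ given $X=1$. By Bayes' rule, any formula $\mu(y)$ for the marginal thus gives another:

$$\frac{\mu(y)\,P(X=1\mid y)}{\sum_{y'}\mu(y')\,P(X=1\mid y')}.$$

This doubles the odds of $Y=1$, and using $X=0$ halves them. The candidate predicts $2^k/(1+2^k)$ for every integer $k$.

In general, the violated constraint need not involve the outcome, and need not be a conditional independence.

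## 2 Background and Previous Work

### 2.1 Causal Models and Do-calculus

A causal graph $G$ has a set $V$ of at least two observed variables, each with at least two values. Its directed edges are acyclic. Each bidirected edge stands for an independent hidden confounder with unrestricted domain.

We write $G[S]$ for the subgraph induced by $S$, $Pa(S)$ for the parents of $S$, and $\bar S=V\setminus S$. The *C-components* of $G[S]$ are its connected components under bidirected edges.

We write $P$ for the observed distribution and $\Pr(y\mid do(x),w)$ for a symbolic *term*. The rules of do-calculus (Pearl, 1995) are:

1. $\Pr(y\mid do(x),z,w)=\Pr(y\mid do(x),w)$ if $Y\perp Z\mid X,W$ in $G_{\overline X}$.
2. $\Pr(y\mid do(x,z),w)=\Pr(y\mid do(x),z,w)$ if $Y\perp Z\mid X,W$ in $G_{\overline X\underline Z}$.
3. $\Pr(y\mid do(x,z),w)=\Pr(y\mid do(x),w)$ if $Y\perp Z\mid X,W$ in $G_{\overline X\,\overline{Z(W)}}$.

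An overline removes incoming edges and an underline removes outgoing edges. The set $Z(W)$ consists of the members of $Z$ that are not ancestors of $W$ in $G_{\overline X}$.

### 2.2 Identification and Equality Constraints

Two moves take a set $S$ to a smaller nonempty set:

- **(M1)** delete a variable that has no child in $S$;
- **(M2)** keep a union of C-components of $G[S]$.

A set is *reachable* if it is obtained from $V$ by such moves.

**Theorem 1 (Tian and Pearl, 2002a; Shpitser and Pearl, 2006; Huang and Valtorta, 2006).** *Let $D$ consist of $Y$ and its ancestors in $G[V\setminus X]$. Then $\Pr(y\mid do(x))$ is identifiable iff every C-component of $G[D]$ is reachable.*

A kernel $q(s\mid\bar s)$ *factorizes recursively* on $S$ if three conditions hold:

- It depends only on $S\cup Pa(S)$.
- If $G[S]$ has several C-components, it is a product of kernels that factorize recursively on them.
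- Summing out a variable as in (M1) gives a kernel that factorizes recursively.

The *nested Markov model* $\mathcal N(G)$ is the set of positive distributions that factorize recursively on $V$ (Tian and Pearl, 2002b; Richardson et al., 2023). It captures all the equality constraints of $G$.

**Theorem 2 (Evans, 2018).** *The positive observed distributions of causal models with graph $G$ lie in $\mathcal N(G)$. Every polynomial that vanishes on all of them vanishes on $\mathcal N(G)$.*

### 2.3 Equivalent Formulas and their Stability

Formulas that agree on the model are known to give different estimators. (Guo, Perković and Rotnitzky, 2023) select an efficient one for graphs without hidden confounders. (Helske, Tikka and Karvanen, 2021) study formulas containing a variable whose value may be chosen freely, and show that the choice matters in small samples. (Freni, Henckel and Weichwald, 2026) study how to verify that a proposed formula is valid.

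The closest work concerns numerical stability. (Schulman and Srivastava, 2016) construct graphs on $n$ vertices for which identification has condition number $\Omega(\exp(n^{0.49}))$. (Gordon et al., 2021) characterize the condition number, and show by example that equivalent formulas can differ greatly in stability. In contrast, we fix an arbitrary graph and describe the closure of the set of all its formulas.

Our proofs borrow the Gibbs sampler (Geman and Geman, 1984). They also use the device of extracting products from the Taylor coefficients of a nonlinearity, familiar from neural networks (Leshno et al., 1993). Sets of distributions closed under recombining marginals and conditionals appear in decision theory as rectangular sets (Epstein and Schneider, 2003).

## 3 Formulas from an Arbitrary Graph

### 3.1 Notation and Basic Lemmas

We must first say which probability manipulations are allowed. With subtraction and numerical coefficients, density would be trivial: we could add to a formula any multiple of a violated constraint. We use a narrow calculus in which every intermediate quantity is a conditional distribution attached to a term. A more generous calculus can only have more predictions.

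**Definition 3 (Derivation).** A *table* for $\Pr(y\mid do(x),w)$ is a positive distribution in $y$ for each $(x,w)$. A *derivation* is a finite list of lines. Each line attaches a table to a term in one of the following ways, and earlier lines may be reused.

- *Data:* $\Pr(v)$ receives $P$.
- *Marginalization:* a table $K$ for $\Pr(y,z\mid do(x),w)$ gives $\sum_zK$ for $\Pr(y\mid do(x),w)$.
- *Conditioning:* the same $K$ gives $K/\sum_yK$ for $\Pr(y\mid do(x),z,w)$.
- *Product:* tables for $\Pr(y\mid do(x),z,w)$ and $\Pr(z\mid do(x),w)$ give their product for $\Pr(y,z\mid do(x),w)$.
- *Rule:* if a rule of do-calculus for $G$ equates two terms, a table for either passes to the other. A variable that appears is ignored. A variable that disappears is set to a fixed value.

A *formula* is the last table of a derivation, as a function of $P$. Its *length* is the number of lines.

**Definition 4 (Predictions).** The *predictions* of $G$ at $P$ for the experiment $(X,x,Y)$ are the distributions of $Y$ obtained by evaluating, at $P$ and $x$, the formulas for $\Pr(y\mid do(x))$.

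**Lemma 5 (Uniqueness).** *Two formulas for the same term agree on $\mathcal N(G)$.*

*Proof:* They are rational functions of $P$ with positive denominators. By soundness of do-calculus, they agree whenever $P$ comes from a causal model with graph $G$. Apply Theorem 2 to the numerator of their difference. ■

Fix a topological order, and let $S_{<Y}$ be the members of $S$ earlier than the variable $Y$. For $Y\in S$ put

$$T_S^Y=\Pr(y\mid do(\bar s),s_{<Y}).$$

We often use the following case of rule 3.

> **(R)** If $Z\subseteq\bar S$ has no child in $S$, then $do(z)$ may be deleted from a term whose intervened set is $\bar S$, or inserted to form such a term.

Indeed, the members of $Z$ are isolated in the graph that rule 3 examines.

**Lemma 6 (Tables along Moves).** *Each sequence of moves from $V$ to $S$ yields formulas $k_S^Y$ for the terms $T_S^Y$, $Y\in S$, with these properties.*

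*(a) $k_S^Y$ depends on no variable later than $Y$, and on no variable deleted by (M1).*

*(b) $P\in\mathcal N(G)$ iff, for every sequence, every $k_S^Y$ evaluated at $P$ depends only on $S\cup Pa(S)$.*

*Proof:* Start with $k_V^Y=P(y\mid v_{<Y})$, and consider a move from $S$ to $S'$ with $Y\in S'$.

For (M2) we keep the table. First, rule 2 turns the observed set $Z=(S\setminus S')_{<Y}$ into an intervened set. To check this, note that a shortest open path from $Y$ to $Z$ stays in $S_{<Y}\cup\{Y\}$, so its interior vertices are conditioned on and must be colliders. Neither endpoint has an outgoing edge in this set. The path would therefore be entirely bidirected, which (M2) excludes.

Next, rule 3 inserts interventions on the members of $S\setminus S'$ later than $Y$. In the graph that the rule examines, these have no incoming edges and no directed path to $Y$ or to a conditioned variable.

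For (M1), let $A$ be the deleted variable. If $A$ is later than $Y$, we keep the table and apply (R). Otherwise let $q$ be the product of the tables $k_S^B$ for $B\in S$ up to and including $Y$. Marginalization, conditioning and (R) give

$$k_{S'}^Y=q(y\mid s'_{<Y})=\sum_a q(a\mid s'_{<Y})\,k_S^Y. \tag{1}$$

Property (a) follows by induction.

For (b), put $q_S=\prod_{Y\in S}k_S^Y$. Move (M1) replaces $q_S$ by $\sum_aq_S$. Also, $q_S$ is the product of the $q_C$ over the C-components $C$ of $G[S]$. Hence the stated condition implies recursive factorization, by induction on $|S|$.

Conversely, the condition is a set of polynomial identities. They hold for causal models by soundness and (R), so they hold on $\mathcal N(G)$ by Theorem 2. ■

The next lemma carries a constraint from an interventional term back to an observational one.

**Lemma 7 (Lifting).** *Let $k=k_S^Y$, and let $Z\notin S\cup Pa(S)$ be a variable earlier than $Y$. Let $W$ be the other variables earlier than $Y$, and $c$ a value of $Z$. There is a formula for $\Pr(y\mid z,w)$ with value*

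$$\kappa_c(y\mid z,w)\ \propto\ P(y\mid z,w)\,\frac{k(y\mid c,w)}{k(y\mid z,w)},$$

*normalized over $y$.*

*Proof:* Call the fraction $\varrho$. Deleting $do(z)$ by (R) with the value $c$, and inserting it again, gives the formula $k\varrho$ for $T_S^Y$.

We now undo the moves one at a time. Suppose that a move took $R$ to $R'$, and that we have a formula for $T_{R'}^Y$ proportional to $k_{R'}^Y\varrho$. We build one for $T_R^Y$ proportional to $k_R^Y\varrho$.

If the move kept the table, we apply its rules backwards. The variables that disappear are later than $Y$, so the table does not change.

If the move used (1), we delete $do(a)$. This changes nothing, by Lemma 6(a). We then multiply by $q(a\mid r'_{<Y},y)$ and condition on $a$. By Bayes' rule, $k_{R'}^Y\,q(a\mid r'_{<Y},y)$ is proportional in $y$ to $k_R^Y$, as required. ■

**Lemma 8 (Steering).** *An identifiable term $\Pr(y\mid do(x))$ has a formula $F_0$.*

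*Suppose further that $Y$ is one variable. Let $W=V_{<Y}$ and fix $x$. There is a probability vector $\omega(w)$, continuous in $P$, with the following property. A fixed number of lines turns any table $\kappa$ for $\Pr(y\mid w)$ into a table for the effect whose value at $x$ is*

$$\sum_w\omega(w)\,\kappa(y\mid w).$$

*The choice $\kappa=P(y\mid w)$ gives $F_0$.*

*Proof:* Take $D$ as in Theorem 1. Each C-component $C$ of $G[D]$ is reachable, so Lemma 6 gives $k_C^B$ for $B\in C$. The rules for the move (M2) from $D$ to $C$, applied backwards, make it a table for $T_D^B$. Multiply these tables over $B\in D$, delete the interventions outside $X$ by (R), and marginalize to $Y$. This is $F_0$.

If $Y$ is one variable, it is the last member of $D$. Run the same derivation with $\kappa$ in place of $k_V^Y$. The tables of earlier variables never use the table of $Y$, so they do not change. The table of $Y$ is only copied, evaluated at fixed values, or averaged with weights built from those earlier tables. ■

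### 3.2 Structure of the Argument

The proof of density has three phases.

**1. Errors can be repeated and reversed.** We describe errors by exponential tilts. In the limit, the probability manipulations let us add and subtract certain tilts, so these form a closed group.

**2. A violated constraint gives a wrong marginal.** Some single variable then has a nontrivial group.

**3. Dependence spreads the error.** A nontrivial group at one variable forces the full group at its neighbours. When this reaches the outcome, Lemma 8 steers the prediction to any target.

## 4 Density of Predictions

### 4.1 The Group of Tilts

Let $\mathcal K$ be a compact set of positive distributions, possibly a single one. All tables and functions in this section depend continuously on $P\in\mathcal K$.

**Definition 9 (Closed System).** A *closed system* over $\mathcal K$ is a collection of tables for terms without $do$. It contains $P$, and is closed under marginalization, conditioning, products and positive uniform limits. Its members are called *available*.

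The *system of $G$* consists of the positive uniform limits on $\mathcal K$ of formulas for such terms. It is a closed system because the manipulations are continuous.

For a distribution $\mu(s)$ and a real function $\gamma(s)$, the *tilt* $\mu^\gamma$ is the distribution proportional to $\mu e^\gamma$. Let $\Gamma_S$ be the set of $\gamma(s)$ such that $\mu^\gamma$ and $\mu^{-\gamma}$ are available whenever $\mu(s)$ is. This is a closed additive group, and it contains the functions that are constant in $s$.

**Lemma 10 (Gibbs Limit).** *If both conditionals $R(s\mid t)$ and $R(t\mid s)$ of a positive distribution $R(s,t)$ are available, so is $R$.*

*Proof:* Start from $\mu_0=P(s)$ and let

$$\mu_{k+1}(s)=\sum_tR(s\mid t)\sum_{s'}R(t\mid s')\,\mu_k(s').$$

Each step consists of two products and two marginalizations. The transition probabilities of this Markov chain are bounded below on $\mathcal K$, so $\mu_k$ converges uniformly to its stationary law $R(s)$. Multiply by $R(t\mid s)$. ■

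**Lemma 11 (Transfer).** *Let $S$ and $T$ be disjoint, and let $J(s,t)$ and $J(t)^\phi$ be available.*

*(a) If $J(s)^\gamma$ is available, so is $J^{\gamma+\phi}$.*

*(b) The function $\lambda(s)=\log\sum_tJ(t\mid s)e^{\phi(t)}$ belongs to $\Gamma_S$.*

*Proof:* (a) The joints $J^\gamma=J(s)^\gamma J(t\mid s)$ and $J^\phi=J(t)^\phi J(s\mid t)$ are available. The first has the same conditional of $s$ given $t$ as $J^{\gamma+\phi}$. The second has the same conditional of $t$ given $s$. Apply Lemma 10.

(b) Any available $\mu(s)$ can be written as $J(s)^\gamma$. The marginal of $J^{\gamma+\phi}$ on $S$ is $\mu^\lambda$, which is therefore available.

For the opposite sign, form $\mu(s)J^\phi(t\mid s)=J^{\gamma-\lambda+\phi}$. Its conditional of $s$ given $t$ is that of $J^{\gamma-\lambda}$. The other conditional of $J^{\gamma-\lambda}$ is $J(t\mid s)$. By Lemma 10, $J^{\gamma-\lambda}$ is available, and its marginal is $\mu^{-\lambda}$. ■

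### 4.2 From a Violated Constraint to a Tilt

**Lemma 12 (Seed).** *There is a finite list of formulas $m(z)$, each for the distribution of a single variable $Z$, such that:*

*(a) $\log(m(z)/P(z))\in\Gamma_Z$ in the system of $G$, over any $\mathcal K$;*

*(b) at every positive $P\notin\mathcal N(G)$, some $m(z)$ in the list differs from $P(z)$.*

*Proof:* For each of the finitely many choices in Lemma 7, put $\tilde P_c=P(z,w)\,\kappa_c(y\mid z,w)$. Write $u=(y,w)$, and add to the list

$$m_1(z)=\sum_u\tilde P_c(u)P(z\mid u),\qquad m_2(z)=\sum_uP(u)\tilde P_c(z\mid u).$$

Note that $\tilde P_c(z)=P(z)$. Part (a) is Lemma 11(b). For $m_1$ we take $J=P$ and $e^\phi=\tilde P_c(u)/P(u)$, and for $m_2$ we exchange the two distributions.

Now let $P\notin\mathcal N(G)$. By Lemma 6, for one of these choices there are $c,c',w$ such that

$$\gamma(y)=\log\frac{k(y\mid c',w)}{k(y\mid c,w)}$$

is not constant. For every $z$, the distribution $\kappa_{c'}(\cdot\mid z,w)$ is the tilt of $\kappa_c(\cdot\mid z,w)$ by $\gamma$. This tilt strictly increases the mean of $\gamma$. Averaging over $P(z\mid w)$ shows that $\tilde P_c(u)$ and $\tilde P_{c'}(u)$ are different distributions. One of them, say $\tilde P_c(u)$, therefore differs from $P(u)$.

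On the event $Z=c$ we have $\tilde P_c(u,c)=P(u,c)$. Hence

$$m_1(c)+m_2(c)=\sum_uP(u,c)\left(\frac{\tilde P_c(u)}{P(u)}+\frac{P(u)}{\tilde P_c(u)}\right)>2P(Z=c).\qquad■$$

### 4.3 Propagation along Links

**Definition 13 (Linked Distribution).** A pair $\{A,B\}$ is a *link* of $P$ if either of the following holds:

- $A$ and $B$ are binary and dependent.
- The table $P(a,b)$ is *generic*, meaning that no nonzero homogeneous polynomial with rational coefficients vanishes on its entries.

We call $P$ *linked* if its links connect $V$.

A binary distribution that is faithful to some connected graph is linked, since adjacent variables are dependent.

For larger domains, take a connected graph whose confounders have finite domains at least as large as those of the observed variables. An adjacent pair can then have any joint table. Each of the countably many polynomials above is thus a nonzero polynomial in the parameters, so almost all parameters give a linked distribution.

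**Lemma 14 (Propagation).** *Consider a closed system over a single distribution $P$, and let $\{A,B\}$ be a link. If $\Gamma_B$ contains a nonconstant function, then $\Gamma_A$ contains all functions of $A$.*

*Proof:* After adding a constant, let $\gamma\in\Gamma_B$ take the values $0>-\theta_1>\dots>-\theta_m$ on the sets $B_0,\dots,B_m$, where $m\ge1$. Put $r_j(a)=P(B_j\mid a)/P(B_0\mid a)$.

By Lemma 11(b), $\Gamma_A$ contains $\log E[e^{k\gamma(B)}\mid a]$ for every integer $k$. It also contains their limit $\log P(B_0\mid a)$ as $k\to\infty$. Subtracting, we see that it contains

$$\ell_k(a)=\log\Big(1+\sum_jr_j(a)e^{-k\theta_j}\Big),$$

and $\ell_k\to0$. A closed subgroup of a finite-dimensional vector space coincides, near zero, with the largest linear subspace it contains. Call this subspace $\Lambda$. It contains the constants, and it contains $\ell_k$ for all large $k$.

For large $k$, expand $\ell_k(a)=\sum_\theta p_\theta(r(a))e^{-k\theta}$. Here $\theta$ ranges over the discrete set of nonempty sums of the $\theta_j$, and each $p_\theta$ is a polynomial with rational coefficients. Apply to this series a linear functional that vanishes on $\Lambda$. The result is zero for all large $k$, and a first nonzero coefficient would dominate. So every function $p_\theta(r(\cdot))$ lies in $\Lambda$.

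Let $A$ have $\alpha$ values. Form the determinant whose rows are the constant $1$ and the functions $p_{i\theta_1}(r(\cdot))$ for $1\le i<\alpha$. If $A$ and $B$ are binary, it equals $\pm(r_1(1)-r_1(0))$, which is nonzero by dependence.

In general, $p_{i\theta_1}(r_1,0,\dots,0)=(-1)^{i-1}r_1^i/i$. The determinant thus specializes to a nonzero multiple of a Vandermonde determinant, and is a nonzero polynomial in the $r_j(a)$. These numbers take arbitrary positive values as the table varies. Clearing denominators gives a nonzero homogeneous polynomial in the table with rational coefficients, which does not vanish at a generic table.

In both cases $\Lambda$ contains all functions of $A$. ■

### 4.4 The Predictor

**Theorem 15 (Density).** *Let $P$ be positive and let $\Pr(y\mid do(x))$ be identifiable in $G$.*

1. *If $P\in\mathcal N(G)$, the experiment $(X,x,Y)$ has exactly one prediction.*
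2. *If $P\notin\mathcal N(G)$ and $P$ is linked, then for each variable in $Y$, the marginals of the predictions are dense among all distributions of that variable.*

*Proof:* Part 1 follows from Lemmas 5 and 8, and is thus a direct consequence of Evans' theorem.

For part 2, first let $Y$ be one variable, and use the system of $G$ over $\{P\}$. By Lemma 12 some $\Gamma_Z$ contains a nonconstant function. Applying Lemma 14 along the links, $\Gamma_Y$ contains every $\gamma(y)$.

Let $W=V_{<Y}$. Multiplying $P(y)^\gamma$ by $P(w\mid y)$ and conditioning shows that $P(\cdot\mid w)^\gamma$ is available. By Lemma 8,

$$\sum_w\omega(w)\,P(\cdot\mid w)^\gamma \tag{2}$$

is a limit of predictions.

Given a positive target $\pi(y)$, consider

$$\gamma\mapsto\sum_w\omega(w)\log\sum_yP(y\mid w)e^{\gamma(y)}-\sum_y\pi(y)\gamma(y).$$

This function is unchanged by adding constants to $\gamma$, and it tends to infinity with $\max\gamma-\min\gamma$. It therefore has a minimum. There its gradient vanishes, which says that (2) equals $\pi$.

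If $Y$ has several variables, choose one of them, $Y_1$. Condition $F_0$ on $y_1$, and multiply by any formula for the identifiable term $\Pr(y_1\mid do(x))$. ■

**Remark.** Some connectivity assumption is necessary. If a variable $Y$ is independent of all the others under $P$, then by induction every table depends on $y$ at most through a factor $P(y)$. The only prediction for $Y$ is then $P(y)$.

**Remark.** Density can occur even if no variable is ever set to a fixed value. For the binary candidate $A\to B\to C$, the equality $\Pr(c\mid b)=\Pr(c\mid do(b))$ and adjustment for $A$ give the formula $\sum_{a,b}P(a)P(b)P(c\mid a,b)$ for $\Pr(c)$. If $P$ is linked and this differs from $P(c)$, Lemmas 11 and 14 make the predictions for $\Pr(c\mid do(b))$ dense.

For linked data, Theorem 15 gives the exact reach of refutation by multiple predictions. It rejects precisely the candidates whose equality constraints fail, and any identifiable experiment does so. The set of predictions is then infinite, so *Predictor* cannot list it. The following function performs the same refutation in finite time.

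> Function **FinitePredictor**$(E,G,P)$
>
> INPUT: an experiment $E=(X,x,Y)$, a causal graph $G$, a positive distribution $P$
>
> OUTPUT: REFUTED, $\emptyset$, or one distribution of $Y$
>
> 1. if a condition of Lemma 6(b) fails, return REFUTED;
> 2. if the effect is not identifiable, return $\emptyset$;
> 3. return the value of $F_0$ at $P$ and $x$.

## 5 Approximation by Formulas

In Theorem 15 the formula is chosen after seeing $P$. We now ask what a single formula can do on a whole set of distributions.

In this section all variables $V_1,\dots,V_n$ are binary. We use the system of $G$ over a compact set $\mathcal K$ of positive distributions such that:

- **(K1)** there is one spanning tree on $V$ whose edges are dependent pairs under every $P\in\mathcal K$;
- **(K2)** no member of $\mathcal K$ is obtained from a different member by exchanging the two values of some variables.

Every linked distribution with no marginal equal to $1/2$ has such a neighbourhood.

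We identify a tilt $\gamma(v_i)$ with the function $f=\gamma(1)-\gamma(0)$. Its group $\Gamma_i$ is then a closed subgroup of $C(\mathcal K)$. For $t=(t_j)_{j\ne i}$ define

$$L_i(P;t)=\log\frac{E_P[\exp\sum_jt_jV_j\mid V_i=1]}{E_P[\exp\sum_jt_jV_j\mid V_i=0]}.$$

Repeated use of Lemma 11(a), followed by Lemma 11(b), gives

$$f_j\in\Gamma_j\ \text{ for all } j\ne i\quad\Longrightarrow\quad \big(P\mapsto L_i(P;f(P))\big)\in\Gamma_i. \tag{3}$$

For a tree edge $ij$, let $g_{ij}(t)$ be $L_i$ with $t_j=t$ and all other arguments zero. With $p_a=P(V_j=1\mid V_i=a)$, we have $g_{ij}(0)=0$ and

$$g_{ij}'(t)=\frac{(p_1-p_0)e^t}{(1-p_1+p_1e^t)(1-p_0+p_0e^t)}. \tag{4}$$

This derivative is a difference of two probabilities, so its absolute value lies in $(0,1)$. Its sign is that of the covariance of $V_i$ and $V_j$.

**Lemma 16 (Linear and Cubic Structure).** *Each $\Gamma_j$ is a real vector space. There is a positive $c\in C(\mathcal K)$ such that $c\,f_1f_2f_3\in\Gamma_j$ for all $f_1,f_2,f_3\in\Gamma_j$.*

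*Proof:* Let $i$ be a tree neighbour of $j$, and put $h=g_{ji}\circ g_{ij}$. Then $h(0)=0$ and $0<h'<1$. By (3), $h$ maps $\Gamma_j$ into itself.

Given $f\in\Gamma_j$, define $f^{(0)}=f$ and $f^{(k+1)}=f^{(k)}-2h(f^{(k)})$. On $\mathcal K\times[-\|f\|,\|f\|]$, the quantity $|1-2h'|$ is bounded by a constant below $1$. So $f^{(k)}\to0$ uniformly, and

$$f/2=\sum_kh(f^{(k)})\in\Gamma_j.$$

A closed group that is closed under halving is a real vector space.

The curve $t\mapsto g_{ij}(tf)$ now lies in the closed subspace $\Gamma_i$, and so do its derivatives at zero. The first three cumulants of a Bernoulli variable are $p$, $p-p^2$ and $p-3p^2+2p^3$. With $d=p_1-p_0$ and $b=1-p_0-p_1$, the first three derivatives are therefore

$$d\,f,\qquad d\,b\,f^2,\qquad d\,\Big(\tfrac32b^2-\tfrac12(1-d^2)\Big)f^3.$$

In particular $d\,\Gamma_j\subseteq\Gamma_i$. Likewise $d'\Gamma_i\subseteq\Gamma_j$, where $d'=g_{ji}'(0)$. Multiplication by $\rho=dd'\in(0,1)$ thus preserves $\Gamma_j$, and so does multiplication by $1/\rho=\sum_k(1-\rho)^k$. Hence $d^{-1}\Gamma_i\subseteq\Gamma_j$.

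It follows that $\Gamma_j$ contains $bf^2$ and $(3b^2-(1-d^2))f^3$. By polarization it contains $bf_1f_2$, and in particular $bf\cdot bf^2=b^2f^3$. So it contains $(1-d^2)f^3$. Polarize again, with $c=1-d^2$. ■

**Lemma 17 (Separation).** *Fix $i$. At each $P\in\mathcal K\setminus\mathcal N(G)$, some $f\in\Gamma_i$ is nonzero. For distinct $P,P'\in\mathcal K\setminus\mathcal N(G)$, the set*

$$E_i=\{(f(P),f(P')):f\in\Gamma_i\}$$

*is all of $\mathbb R^2$.*

*Proof:* Lemma 12 gives the first claim for some variable. The strictly monotone maps $g$ carry it along the tree to every variable.

Each $E_i$ is therefore a linear subspace on which neither coordinate vanishes identically. If $E_j=\mathbb R^2$, then by (3) $E_i$ has interior points for every tree neighbour $i$, so $E_i=\mathbb R^2$. Thus either the lemma holds, or every $E_i$ is a line $\{(t,\sigma_it)\}$ with $\sigma_i\ne0$.

Assume the latter. By (3),

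$$L_i\big(P';(\sigma_jt_j)_j\big)=\sigma_iL_i(P;t)\quad\text{for all } i \text{ and all real } t.$$

Restrict to a tree edge $ij$ and differentiate. By (4), the left side decays like $e^{-|\sigma_jt|}$ and the right side like $e^{-|t|}$. So $\sigma_j=\pm1$ for every $j$.

Let $P''$ be $P'$ with the values of $V_j$ exchanged whenever $\sigma_j=-1$. Such an exchange negates $L_j$, and negates the argument $t_j$ in every other $L_i$. Hence $L_i(P'';\cdot)=L_i(P;\cdot)$ for all $i$.

These functions determine the distribution. On a tree edge, the limits of $g_{ij}$ at $\pm\infty$ give $p_1/p_0$ and $(1-p_1)/(1-p_0)$. Since $p_0\neq p_1$, they determine $p_0$ and $p_1$. We thus know both conditionals of each tree edge, and so every marginal $P(v_i)$.

Sending each $t_j$ to $\pm\infty$ in $L_i$ gives $P(v_{-i}\mid V_i=1)/P(v_{-i}\mid V_i=0)$ for every assignment $v_{-i}$ of the other variables. With the marginals, this gives the ratio of the probabilities of any two assignments that differ in one variable. So $P''=P$, contradicting (K2). ■

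**Theorem 18 (Approximation).** *Let all variables be binary, and let $\mathcal K$ be a compact set of positive distributions satisfying (K1) and (K2). Let $Y$ be one variable, let $\Pr(y\mid do(x))$ be identifiable, and fix $x$. A continuous function $\Phi:\mathcal K\to[0,1]$ is a uniform limit of formulas for $\Pr(Y=1\mid do(x))$ iff it agrees with $F_0$ on $\mathcal K\cap\mathcal N(G)$.*

*Proof:* Necessity is Lemma 5.

For sufficiency, let $I$ be the algebra of continuous functions on $\mathcal K$ that vanish on $\mathcal K\cap\mathcal N(G)$. Equivalently, $I$ consists of the continuous functions vanishing at infinity on the locally compact space $\mathcal K\setminus\mathcal N(G)$. By Lemma 5, $\Gamma_Y\subseteq I$.

Let $\mathcal A$ be the closed span of the products $cf_1f_2$ with $f_1,f_2\in\Gamma_Y$. By Lemma 16, $\mathcal A$ is an algebra and $\mathcal A\,\Gamma_Y\subseteq\Gamma_Y$. By Lemma 17, it separates the points of $\mathcal K\setminus\mathcal N(G)$ and vanishes at none of them. The Stone–Weierstrass theorem gives $\mathcal A=I$.

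Then $\Gamma_Y$ is itself a closed subalgebra of $I$. Lemma 17 and the same theorem give $\Gamma_Y=I$.

Replacing $\Phi$ by $(1-\varepsilon)\Phi+\varepsilon F_0$, we may assume $0<\Phi<1$. With $\gamma(y)=ty$, the probability of $Y=1$ in (2) is continuous in $(P,t)$, and increases strictly from $0$ to $1$ with $t$. It therefore equals $\Phi(P)$ at a unique $t=f(P)$, and $f$ is continuous.

On $\mathcal K\cap\mathcal N(G)$ we have $f=0$, so $f\in I=\Gamma_Y$. The tilted table in (2) is thus a uniform limit of formulas, and Lemma 8 completes the proof. ■

For example, suppose that $\mathcal K$ is disjoint from $\mathcal N(G)$. Take any other graph in which the effect is identifiable, and any formula of that graph. A single formula derived from $G$ reproduces it on all of $\mathcal K$, to any prescribed accuracy.

## 6 Length of Derivations

We now measure how many lines it takes to turn a small violation into a large error. Let $\delta(P)$ be the distance from $P$ to $\mathcal N(G)$ in the maximum norm.

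**Theorem 19 (Length).** *Let all variables be binary, and let $\mathcal K$ be a compact set of positive linked distributions. Let $Y$ be one variable, let $\Pr(y\mid do(x))$ be identifiable, and fix $x$. There are constants $C$ and $C_\varepsilon$ (for each $\varepsilon>0$), depending also on $G$, the experiment and $\mathcal K$, such that for all $P\in\mathcal K\setminus\mathcal N(G)$:*

1. *Two formulas for $\Pr(Y=1\mid do(x))$ of length at most $L$ differ at $P$ by at most $C\,2^L\delta(P)$.*
2. *Every number in $[0,1]$ is within $\varepsilon$ of the value at $P$ of such a formula of length at most $C\log(1/\delta(P))+C_\varepsilon$.*

*Proof:* For part 1 we may assume that $\delta=\delta(P)$ is small, since otherwise we can enlarge $C$. Choose $P'\in\mathcal N(G)$ within $2\delta$ of $P$. Then $|\log(P/P')|=O(\delta)$ in every entry. Each line of a derivation at most doubles the largest log-ratio seen so far between tables at $P$ and at $P'$. The two formulas agree at $P'$ by Lemma 5, which gives the bound.

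For part 2 we concatenate three derivations.

*Seeding.* Let $s(P)$ be the largest value of $|m(1)-P(Z=1)|$ over the list in Lemma 12. Both $s$ and $\delta$ are continuous and semialgebraic on a compact set $\{P:\min_vP(v)\ge\beta\}$ containing $\mathcal K$, with $\beta>0$. Also, $s=0$ implies $\delta=0$.

Under these conditions the Łojasiewicz inequality gives $\delta^k\le C's$ for some constants $k,C'$ (Bochnak, Coste and Roy, 1998, Corollary 2.6.7). So a bounded number of lines yields a tilted marginal $P(z)^{tz}$ with $|t|\ge\delta^k/C'$. By compactness, $|t|$ is also bounded above.

*Amplifying.* Let $B$ be dependent on $Z$, and regard $t$ as a variable. We start with the joints $P(z,b)$ and $P(z)^{tz}P(b\mid z)$. For a derived joint $J_t$, call $\partial_t\log J_t$ at $t=0$ its *score*. The two initial scores are $0$ and $Z-EZ$.

Consider the plane in $L^2(P)$ spanned by $Z-EZ$ and $B-EB$. Conditional expectation given $Z$ acts on this plane as the orthogonal projection $\Pi_Z$ onto the first line, and similarly for $B$. The two lines meet at an angle $\varphi\in(0,\pi/2)$.

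If $J$ and $J'$ have scores $u$ and $u'$, then $J(z)J'(b\mid z)$ has score $\Pi_Zu+(1-\Pi_Z)u'$. From a finite set of scores we can thus derive the four corners of its bounding rectangle with sides parallel and orthogonal to the line of $Z$. The same holds for $B$.

Now alternate between $B$ and $Z$. Each round changes the side lengths by

$$(\ell_1,\ell_2)\mapsto(\ell_1\cos\varphi+\ell_2\sin\varphi,\ \ell_1\sin\varphi+\ell_2\cos\varphi).$$

Since $\cos\varphi+\sin\varphi>1$, both sides tend to infinity. Marginalizing a suitable corner gives a derivation that turns $P(z)^{tz}$ into $P(z)^{A(P,t)z}$, where $|\partial_tA(P,0)|>2$. The function $A$ is smooth, and $A(P',0)=0$ for every $P'$.

By compactness there are finitely many such derivations, and constants $\eta>0$ and $C''$, with the following property. For each $P\in\mathcal K$ and each $Z$, one of them satisfies $2|t|\le|A(P,t)|\le C''|t|$ whenever $|t|\le\eta$. Applying it $O(1+\log(1/\delta))$ times brings $|t|$ into a fixed compact interval that excludes zero.

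*Steering.* Consider the closed system over $\{P\}$ generated by $P$ and $P(z)^{tz}$, with $t\ne0$. Lemma 11(b) puts a nonconstant function in $\Gamma_B$. By the proof of Theorem 15, some finite derivation from these two tables comes strictly within $\varepsilon$ of the target.

This is an open condition on $P$, $t$ and the target, which together range over a compact set. Finitely many derivations therefore suffice, and their length is bounded in terms of $\varepsilon$. ■

Sampling error alone is enough to start this process.

**Corollary 20 (Finite Samples).** *Let all variables be binary, and suppose that some positive distribution lies outside $\mathcal N(G)$. Let $P$ be a positive linked distribution generated by a causal model with graph $G$. Let $\hat P_N$ be the empirical distribution of $N$ independent samples. Fix an identifiable effect on one variable and a value $x$.*

1. *For any $a<1/2$, the largest error at $\hat P_N$ over all formulas of length at most $a\log_2N$ tends to zero in probability.*
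2. *There is a constant $C$ such that, for every $\varepsilon>0$, with probability tending to one, every number in $[0,1]$ is within $\varepsilon$ of the value at $\hat P_N$ of a formula of length at most $C\log N$.*

*Proof:* Part 1 is the doubling argument above, applied to $\hat P_N$ and $P$. These differ by $O(N^{-1/2})$ in probability.

For part 2, take a polynomial $g$ that vanishes on $\mathcal N(G)$ but not on the whole simplex. Let $g_r$ be its lowest nonzero Taylor term at $P$ along the simplex, of degree $r\ge1$. By the central limit theorem, $N^{r/2}g(\hat P_N)$ converges in law to $g_r$ of a nondegenerate Gaussian, which is almost surely nonzero.

Since $g$ is Lipschitz, $\delta(\hat P_N)\ge N^{-r}$ with probability tending to one. Apply Theorem 19 to a compact neighbourhood of $P$ consisting of positive linked distributions. ■

## 7 Conclusions

### 7.1 Conclusions

On positive linked distributions, the predictions of a graph for an identifiable effect on one variable form either a single point or a dense set. The equality constraints of the graph decide which case occurs. A discovery method should therefore test those constraints first, or commit to its formulas in advance.

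For binary variables, under (K1) and (K2), being correct on the model is the only restriction on the uniform limits of formulas. On compact sets of linked binary distributions, formulas stay close to one another up to a length logarithmic in the inverse size of the violation, and no further.

### 7.2 Future Work

Theorems 18 and 19 are proved only for binary variables. Theorem 15 treats larger domains under a genericity condition, and the exceptional tables remain to be classified.

Our results control one outcome variable at one value of the intervened variables. We have not determined which joint distributions of several outcomes can be predicted, nor the best constant in Theorem 19.

Finally, a version of Theorem 18 that also approximates derivatives would tell us which asymptotic variances do-calculus estimators can approach.
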